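# Negative curvature in one-hidden-layer error-function networks: for almost all data, half a node per datum removes every local minimum with positive error

Claude

*Autonomous unpublished manuscript*

## Abstract

Singularities of a multilayer perceptron often induce negative curvature, but they can also hold local minima at every width. We study the squared error of networks with one hidden layer of error-function nodes, thresholds, and a single linear output. For Lebesgue-almost all inputs and targets, we classify the stationary points with positive error, at every width and sample size. Two overlapping nodes with non-zero terminal weights always give a negative Hessian eigenvalue. With $m$ data and at least $\lfloor m/2\rfloor$ hidden nodes, every local minimum has zero error, and gradient flow from almost every initial point either converges to zero error or has weights tending to infinity. For odd $m$ and scalar inputs, this width cannot be lowered. The main tool is a transcendence lemma of Ax–Schanuel type. We also prove, for distinct inputs and almost all targets, the conjecture of Mizutani and Dreyfus on adding a node, for linear-output networks of any depth with analytic sigmoidal nodes.

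## 1 Introduction

Take a multilayer perceptron (MLP) with $I$ inputs, $H$ hidden nodes and one linear output:

$$f(\theta;x)=p_0+\sum_{k=1}^H p_k\,\phi(w_k^Tx_+),\qquad \phi(a)=\frac1{\sqrt{2\pi}}\int_{-\infty}^a e^{-s^2/2}\,ds. \tag{1}$$

Here $x_+=(1,x)$, and $w_k=(b_k,v_k)$ holds the threshold and input weights of node $k$. The node function $\phi$ is the error function up to affine rescaling. We call node $k$ *active* if $p_k\ne0$ and *idle* otherwise. Given $m$ data $(x_d,t_d)$, let $\mathbf f$ be the vector of outputs, $r=\mathbf f-t$ the residual vector, and $J$ its Jacobian with respect to $\theta$. Then

$$E=\tfrac12 r^Tr,\qquad \nabla E=J^Tr,\qquad \nabla^2E=J^TJ+S,\qquad S=\sum_d r_d\nabla^2r_d. \tag{2}$$

"Almost all data" means all data outside a Lebesgue-null subset of $\mathbb R^{m(I+1)}$. Such a statement holds with probability one after arbitrarily small Gaussian noise is added to the inputs and targets.

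Mizutani & Dreyfus [1] argued that singularity of $J^TJ$ tends to make $\nabla^2E$ indefinite, especially on noisy data. They examined overlapping nodes, and also problems such as XOR, where there are more weights than data and $J^TJ$ is singular everywhere. The tendency has exceptions. Fukumizu & Amari [2] showed that duplicating a node can produce a segment of local minima; see [3, 4] for deep and wide extensions. Yu & Chen [5] claimed that $m$ logistic nodes remove all non-global minima, but Ding, Li & Sun [6] refuted this, even for a set of targets of positive measure (in a model without $p_0$). They left open whether some combination of conditions, such as randomly perturbed data, can restore the claim.

The positive results of which we are aware have weaker conclusions or concern other models. With about $m$ nodes in a layer, there are no bad valleys or basins [7, 8], and stationary points satisfying rank conditions are global minima [9]. Local minima themselves have been excluded for quadratic nodes [10], for a modified network and loss [11], and at differentiable points of piecewise linear networks with noisy activations [12].

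We show that for model (1) and almost all data, the claim holds with no condition on the weights and with only $\lfloor m/2\rfloor$ nodes. Sec. 2 classifies the stationary points. Sec. 3 shows that gradient flow almost surely avoids all the saddles, including those without negative curvature. Sec. 4 shows that the width is sharp for odd $m$ and $I=1$. Sec. 5 treats the conjecture of [1] for almost all targets.

## 2 Negative curvature at stationary points

### 2.1 A zero on the diagonal

Write $a_{kd}=w_k^Tx_{d+}$. Let $h_k$ and $h_k'$ be the $m$-vectors with entries $\phi(a_{kd})$ and $\phi'(a_{kd})$, and let $\mathbf 1$ be the all-ones vector. For fixed inputs and residuals, put

$$g(w)=\sum_d r_d\,\phi(w^Tx_{d+}),\qquad B_k=\nabla^2g(w_k)=\sum_d r_d\,\phi''(a_{kd})\,x_{d+}x_{d+}^T. \tag{3}$$

Stationarity of $E$ means that $\mathbf 1^Tr=0$, $g(w_k)=0$ and $p_k\nabla g(w_k)=0$ for all $k$. We call $w$ a *double zero* if $g(w)=0$ and $\nabla g(w)=0$.

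The minima of [2] arise from a definite matrix $B_k$. The threshold entry of $B_k$ is the quantity $D$ of [1], whose Theorem 5 requires $D\ne0$. For our node function $\phi''(a)=-a\phi'(a)$, so at every double zero

$$D_k\equiv\sum_d r_d\,\phi''(a_{kd})=-w_k^T\nabla g(w_k)=0. \tag{4}$$

Hence $B_k$ is indefinite whenever it is non-singular. Eq. (4) is the heat equation in disguise. It is related to the fact that Gaussian smoothing creates no new extrema in one dimension [13], and a maximum principle was applied to learning in [14].

The difficulty is to exclude singular $B_k$. Counting equations does not suffice: with more weights than data, the extra equations could be consequences of stationarity. Secs. 2.2 and 2.3 show that they are not.

**Theorem 1**: *Fix $I,H,m\ge1$ in model (1). For almost all data, every stationary point with $E>0$ is of one of three types.*

1. *$\nabla^2E$ has a negative eigenvalue.*
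2. *$\nabla^2E$ is positive semi-definite, some node is idle, and $E$ decreases at third order along a line. The active nodes alone form a point of type 3 of the smaller network.*
3. *$\nabla^2E$ is positive definite, the vectors $\mathbf 1,h_1,\dots,h_H,h_1',\dots,h_H'$ are linearly independent, and $m\ge2H+2$.*

*In particular, such a point is of type 1 if two active nodes overlap ($w_j=\pm w_k$), or if at least $\lfloor m/2\rfloor$ nodes are active. If $H\ge\lfloor m/2\rfloor$, every local minimum has $E=0$.*

### 2.2 A transcendence lemma

Let $\mathcal M$ be the field of germs of complex meromorphic functions at a point, in several variables, and let $\partial$ stand for any of the partial derivatives. Let $\Omega$ be the $\mathcal M$-vector space of Kähler differentials of $\mathcal M$ over $\mathbb C$, with differential $\delta$. This $\delta$ obeys the sum and product rules, but not the chain rule for transcendental functions. We use three standard facts [15, 16].

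- **(F1)** Elements $\delta f_1,\dots,\delta f_q$ are linearly dependent over $\mathcal M$ if and only if $f_1,\dots,f_q$ are algebraically dependent over $\mathbb C$.
- **(F2)** Each $\partial$ defines an additive map $L$ on $\Omega$ by $L(f_1\,\delta f_2)=(\partial f_1)\,\delta f_2+f_1\,\delta(\partial f_2)$.
- **(F3)** If $\sum_i\alpha_i\,\delta y_i/y_i+\delta f=0$ with $\alpha_i\in\mathbb C$, then $f$ is constant.

For a holomorphic germ $a$, put $y=\phi'(a)$ and $z=\phi(a)$. The failure of the chain rule is measured by

$$\omega(a)=\delta y/y+a\,\delta a,\qquad \eta(a)=\delta z-y\,\delta a. \tag{5}$$

**Lemma 1**: *Let $a_1,\dots,a_q$ be holomorphic germs. If $\sum_i\alpha_i\omega(a_i)+\sum_i\beta_i\eta(a_i)=0$ with $\alpha_i,\beta_i\in\mathcal M$, then $\sum_i\beta_i\,\partial\phi(a_i)=0$ for every $\partial$.*

Step 1 below follows Ax [15]; see [17] for a general geometric form of his method. Step 3 adapts Liouville's proof that $\phi$ is not elementary.

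**Proof:** Constant $a_i$ contribute nothing, so discard them. Then $\omega_i=\omega(a_i)\ne0$ by (F3). Replace $\eta(a_i)$ by $\xi_i=\eta(a_i)-z_i\omega_i$. This changes only the coefficients $\alpha_i$.

*Step 1: constant coefficients.* From $\partial y=-ay\,\partial a$ and $\partial z=y\,\partial a$ we obtain

$$L\omega=\delta(\partial y/y+a\,\partial a)=0,\qquad L\eta=(\partial a)\,\delta y-(\partial y)\,\delta a=(\partial z)\,\omega .$$

So $L\omega_i=L\xi_i=0$. The space of $\mathcal M$-linear relations among any subset of these forms is therefore closed under every $\partial$. Differentiating its reduced row echelon basis shows that this basis is constant. It thus suffices to prove that $\sum_i\beta_iz_i$ is constant when all $\alpha_i,\beta_i$ lie in $\mathbb C$. We also see that a $\mathbb C$-basis of $W=\operatorname{span}_{\mathbb C}\{\omega_i,\xi_i\}$ is independent over $\mathcal M$.

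*Step 2: splitting the relation.* Choose a $\mathbb C$-linear functional $\lambda$ on $W$ that takes distinct values on the distinct members of $\{0,\omega_1,\dots,\omega_q\}$. By Step 1 it extends to an $\mathcal M$-linear functional on $\Omega$. The exterior derivatives of $\omega_i$ and $\xi_i$ are $0$ and $\omega_i\wedge\xi_i$. Exterior differentiation followed by contraction with $\lambda$ is therefore a $\mathbb C$-linear map $T$ with

$$T\omega_i=0,\qquad T\xi_i=\lambda(\omega_i)\xi_i-\lambda(\xi_i)\omega_i.$$

Put $c_i=\lambda(\xi_i)/\lambda(\omega_i)\in\mathbb C$. Then $\xi_i-c_i\omega_i$ lies in the eigenspace for $\lambda(\omega_i)\ne0$. Eigenspaces are independent, so for each class $G$ of indices sharing the same $\omega_i$,

$$\sum_{i\in G}\beta_i(\xi_i-c_i\omega_i)=0. \tag{6}$$

*Step 3: one class.* Let $a$ be one of the $a_i$ with $i\in G$, and let $y=\phi'(a)$. By (F3), $a_i^2-a^2$ is constant for $i\in G$, and hence so is $y_i/y$. Put

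$$A=\sum_{i\in G}\beta_i(y_i/y)\,a_i,\qquad R=y^{-1}\sum_{i\in G}\beta_i(z_i+c_i).$$

Then Eq. (6) reads

$$\delta R-R\,a\,\delta a=\delta A. \tag{7}$$

Since $A$ is algebraic over $\mathbb C(a)$, so is $R$, by (F1). Thus Eq. (7) is an identity of meromorphic differentials on a compact Riemann surface, on which every $a_i$ with $i\in G$ has the same poles and pole orders as $a$.

Where $a$ is finite, $R$ has no pole, because $\delta R$ would have a pole of higher order than the other two terms. At a pole of $a$, the function $R$ must vanish, because otherwise $Ra\,\delta a$ would have a pole of higher order than the other two terms. So $R$ has no poles and has a zero, which gives $R=0$. Hence $\sum_{i\in G}\beta_iz_i$ is constant. Summing over the classes completes the proof. □

### 2.3 Double zeros for almost all data

We use the o-minimal structure $\mathbb R_{\rm an}$ [18]. A set is *definable* if it is given by a first-order formula in polynomials and in analytic functions restricted to compact boxes. A definable set is null or has interior. A definable family of non-empty sets has a definable selection, and a definable map on an open set is analytic on a dense open subset.

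**Lemma 2**: *For almost all data, the following holds at every $\theta$ for which $r\neq0$, $\mathbf 1^Tr=0$, and all $w_k$ are double zeros. Let $C$ be the span of $\mathbf 1$ and the vectors $h_k$ of the active nodes.*

- *(a) Every $v_k$ is non-zero and every $B_k$ is non-singular.*
- *(b) Every $h_k$ lies in $C$.*
- *(c) If $c_0\mathbf 1+\sum_kc_kh_k=0$, then $\sum_kc_kv_{k,i}\,h_k'\in C$ for each input coordinate $i$.*
- *(d) $\ker\nabla^2E\subset\ker J$.*

**Proof:** Write $X=(x_1,\dots,x_m)$. Within any bounded box, the counterexamples $(X,t,\theta)$ form a definable set. If the lemma fails, there is therefore a connected open set $U$ of data carrying an analytic family $\theta(X,t)$ of counterexamples.

Shrink $U$ so that $\partial r/\partial t$ and all $B_k$ have constant rank. Arrange also that each of the functions $p_k$, $v_{k,i}$, $r_d$ and $a_{kd}-a_{ke}$ vanishes either everywhere or nowhere. We prove (a)–(d) at a point of $U$, which is a contradiction. Below, $\partial$ denotes differentiation along the family with respect to a coordinate of $(X,t)$, and $\mathcal M$ is the field of germs at the chosen point.

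Each $\theta(X,t)$ is stationary, so $-r$ is the $t$-gradient of the critical value of $E$. Hence $\partial r/\partial t$ is symmetric. Let $V$ denote its kernel.

*Step 1: normal functions.* Call a function $\psi(x)$, which may depend on the data, *normal* if for every $\partial$

$$\sum_d\big\{\psi(x_d)\,\partial r_d+r_d\nabla\psi(x_d)^T\partial x_d\big\}=0. \tag{8}$$

The $t$-derivatives in Eq. (8) say that the value vector $(\psi(x_d))_d$ lies in $V$. The $X$-derivatives say that *the value vector determines every $r_d\nabla\psi(x_d)$, linearly*.

The constant function $1$ is normal. If $w=(b,v)$ is any double zero depending analytically on the data, then $\phi(w^Tx_+)$ is normal, as we see by differentiating $g(w)=0$ and using $\nabla g(w)=0$. With $a_d=w^Tx_{d+}$, the equation $\nabla g(w)=0$ also gives

$$\sum_e r_e\,\frac{\partial\phi(a_e)}{\partial x_d}=r_d\,\phi'(a_d)\,v. \tag{9}$$

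*Step 2: a basis of $V$.* The map $(X,t)\mapsto(X,r)$ has constant rank. So there are local analytic coordinates $(\zeta,s)$ in which $(X,r)$ depends on $\zeta$ alone, and the columns of $\partial t/\partial s=\partial\mathbf f/\partial s$ span $V$.

The function $g$ depends only on $(X,r)$. For each fixed $s'$, the vector $w_k(\zeta,s')$ is thus an analytic double zero for the data $(\zeta,s)$, and its hidden-output vector lies in $V$. Together with $\mathbf 1$, these vectors span a space containing all $\mathbf f(\zeta,s')$, so they span $V$.

Choose finitely many of these double zeros, $\tilde w_l=(\tilde b_l,\tilde v_l)$, such that $1$ and the functions $\psi_l(x)=\phi(\tilde w_l^Tx_+)$ give a basis of $V$ at the chosen point. They remain a basis nearby. By Step 1, every analytic family of normal functions $\psi$ has analytic coefficients $c_l$ with

$$\psi(x_d)=c_0+\sum_lc_l\psi_l(x_d),\qquad r_d\nabla\psi(x_d)=\sum_lc_l\,r_d\nabla\psi_l(x_d). \tag{10}$$

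*Step 3: applying Lemma 1.* Let $[\psi]\in\Omega$ be the left side of Eq. (8) with $\delta$ in place of $\partial$. Then $[1]=0$. Put $\tilde a_{ld}=\tilde w_l^Tx_{d+}$. Applying $\delta$ to $g(\tilde w_l)=0$, and using $\nabla g(\tilde w_l)=0$, gives

$$[\psi_l]=-\sum_dr_d\,\eta(\tilde a_{ld}).$$

Suppose that $\psi$ is normal and that $[\psi]$ is an $\mathcal M$-linear combination of forms $\omega(\cdot)$. By Eq. (10), $[\psi]=\sum_lc_l[\psi_l]$. Lemma 1 then yields $\sum_{l,e}c_lr_e\,\partial\phi(\tilde a_{le})=0$. Differentiating with respect to $x_d$ and using Eqs. (9) and (10), we conclude that

$$r_d\nabla\psi(x_d)=0\quad\text{for every }d. \tag{11}$$

*Step 4: proof of (a).* Suppose $v_k=0$. Then $\nabla g(w_k)=0$ gives $\sum_dr_dx_d=0$ throughout $U$. The first coordinate function $\psi(x)=x^{(1)}$ is therefore normal with $[\psi]=0$. This contradicts Eq. (11), since $r\ne0$.

Now suppose that $B_k$ is singular, and drop the index $k$. By constant rank there is an analytic vector $u=(u_0,u_1)\ne0$ with $Bu=0$. Put $\psi(x)=\phi'(w^Tx_+)\,u^Tx_+$, so that

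$$\sum_dr_d\psi(x_d)=u^T\nabla g(w)=0.$$

Apply $\partial$ or $\delta$ to this identity. The variation of $u$ is multiplied by $\nabla g(w)=0$, and that of $w$ by $Bu=0$. Hence $\psi$ is normal and $[\psi]=-\sum_dr_d\psi(x_d)\,\omega(a_d)$. Eq. (11) gives

$$u_1=a_d\,(u^Tx_{d+})\,v\qquad\text{whenever }r_d\ne0.$$

So $u_1=\alpha v$ for a scalar $\alpha$, and $u^Tx_{d+}=\alpha a_d+\beta$ with $(\alpha,\beta)\ne(0,0)$. On the support of $r$ we get $\alpha a_d^2+\beta a_d-\alpha=0$, so $a_d$ takes at most two values there.

The equations $\mathbf 1^Tr=0$ and $g(w)=0$ now force $r$ to sum to zero on each level set of $a_d$. These level sets do not change over $U$, so the left side of Eq. (9) vanishes. This gives $v=0$, which was excluded above.

*Step 5: proof of (b)–(d).* Differentiating $\nabla g(w_k)=0$ in $s$ gives $B_k\,\partial w_k/\partial s=0$. So $w_k$ does not depend on $s$, and the columns of $\partial\mathbf f/\partial s$ lie in $C$. Since $\mathbf 1$ and all $h_k$ lie in $V$, we obtain $V=C$ and (b).

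In (c), the function $c_0+\sum_kc_k\phi(w_k^Tx_+)$ is normal with zero value vector. By Step 1, its gradient vanishes at each $x_d$ with $r_d\neq0$. Thus $\sum_kc_kv_{k,i}h_k'$ is supported on the indices with $r_d=0$. For such an index, row $d$ of the symmetric matrix $\partial r/\partial t$ vanishes, so the $d$th unit vector lies in $V=C$. This proves (c).

Finally, differentiating $\nabla E=0$ in $t$ gives $\nabla^2E\;\partial\theta/\partial t=J^T$, which implies (d). □

### 2.4 Proof of Theorem 1

Take data for which Lemma 2 holds, and a stationary point with $E>0$ and $\nabla^2E$ positive semi-definite.

For an idle node $j$, the $(w_j,w_j)$ block of $\nabla^2E$ is zero and the $(w_j,p_j)$ block is $\nabla g(w_j)$. Semi-definiteness forces $\nabla g(w_j)=0$; this is the mechanism of Theorem 3 in [1]. All $w_k$ are therefore double zeros, Lemma 2 applies, and

$$S=\operatorname{diag}(0,\;p_1B_1,\dots,p_HB_H), \tag{12}$$

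where the zero block belongs to $p_0,\dots,p_H$.

We claim that the active $h_k'$ are independent modulo $C$. Suppose $\sum_k\sigma_kp_kh_k'\in C$, the sum running over active nodes. Take $\Delta b_k=\sigma_k$, leave the other hidden weights unchanged, and choose $\Delta p$ so that $J\Delta\theta=0$. By Eq. (4),

$$\Delta\theta^T\nabla^2E\,\Delta\theta=\sum_kp_k\sigma_k^2D_k=0.$$

Semi-definiteness gives $\nabla^2E\,\Delta\theta=0$, and so $S\Delta\theta=0$. Since each $B_k$ is non-singular, all $\sigma_k$ vanish, as claimed.

Next suppose that $c_0\mathbf 1+\sum_kc_kh_k=0$ over the active nodes. Lemma 2(c) and the claim give $c_kv_k=0$, so all coefficients vanish. With $K$ active nodes, the $2K+1$ vectors $\mathbf 1,h_k,h_k'$ are thus independent. They are orthogonal to $r\ne0$, so $m\ge2K+2$.

By Lemma 2(d), the kernel $\mathcal K$ of $\nabla^2E$ equals $\ker J\cap\ker S$. It consists of the directions with

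$$\Delta w_k=0\ \text{ for active }k,\qquad \Delta p_0\mathbf 1+\sum_{k=1}^H\Delta p_kh_k=0.$$

By Lemma 2(b) and the independence just proved, the pairs $(\Delta p_j,\Delta w_j)$ of the idle nodes are free coordinates on $\mathcal K$. So the Hessian of the network formed by the active nodes is positive definite. If there are no idle nodes, the point is of type 3.

Otherwise, move by $\varepsilon\Delta\theta$ with $\Delta\theta\in\mathcal K$. The output vector changes by $O(\varepsilon^2)$, and

$$E(\theta+\varepsilon\Delta\theta)-E(\theta)=\frac{\varepsilon^3}{2}\sum_{j\ \rm idle}\Delta p_j\,\Delta w_j^TB_j\,\Delta w_j+O(\varepsilon^4). \tag{13}$$

This cubic form is non-zero, so the point is of type 2. The remaining statements follow because overlapping nodes have equal $h_k'$, and because $2\lfloor m/2\rfloor+2>m$. □

## 3 Insensitivity to the initial weights

Avoidance of type 1 points by first-order learning is standard [19]. Points of type 2 have no negative curvature, but Eq. (13) supplies negative curvature nearby along every direction in the kernel. Passing to directions of approach in this way is the idea behind the blow-up method of [20]. We give a direct argument.

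**Theorem 2**: *For model (1), almost all data, and almost all initial weights, the flow $\dot\theta=-\nabla E$ satisfies $\|\theta\|\to\infty$, or converges to a point with $E=0$, or converges to a point of type 3. The last case cannot occur when $H\ge\lfloor m/2\rfloor$.*

**Proof:** The flow exists for all positive times because $E\ge0$. For analytic $E$, a trajectory with an accumulation point $\theta^*$ converges to it and has finite length (Łojasiewicz). If the trajectory is non-constant, the direction $(\theta-\theta^*)/\|\theta-\theta^*\|$ also converges; see [21] for both facts. Preimages of null sets under the flow are null, so it suffices to consider trajectories that stay in countably many small convex regions.

The difference $\Delta$ of two such trajectories satisfies $\dot\Delta=-\bar{\mathbf H}\Delta$, where $\bar{\mathbf H}$ is the Hessian averaged over the segment joining them. For an orthogonal projector $P\ne0$, put $Q=\|P\Delta\|^2-\|P^\perp\Delta\|^2$. Then

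$$\tfrac12\dot Q=-(P\Delta)^T\bar{\mathbf H}(P\Delta)+(P^\perp\Delta)^T\bar{\mathbf H}(P^\perp\Delta). \tag{14}$$

In each case below we show that $Q$ cannot be positive initially. The initial points then lie on a Lipschitz graph over $\ker P$, which is a null set.

*Type 1.* Take a small ball around $\theta^*$, and let $P$ project onto the span of the eigenvectors with negative eigenvalues. Then $\dot Q\ge cQ$ for some $c>0$. A positive $Q$ would grow without bound, which is impossible in the ball. Countably many such balls cover all points of type 1.

*Type 2.* These points are countable. Indeed, the active part is a non-degenerate stationary point of a smaller network, it determines $g$, and each idle $w_j$ is a non-degenerate stationary point of $g$.

Fix such a point $\theta^*$ and a unit vector $\sigma$. Consider trajectories that converge to $\theta^*$ inside the convex set

$$\Gamma=\{\theta^*+\rho(\sigma+e):\ 0<\rho<\varepsilon,\ \|e\|<\varepsilon\}.$$

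For two of them, with $\rho$ now the mean of their radial parameters,

$$\bar{\mathbf H}=\nabla^2E(\theta^*)+\rho\,\{T_\sigma+O(\varepsilon)\},$$

where $T_\sigma$ is the derivative of the Hessian at $\theta^*$ along $\sigma$.

Suppose first that $\sigma\in\mathcal K$. On $\mathcal K$, the form $T_\sigma$ is the Hessian at $\sigma$ of the cubic in Eq. (13). If $(\pi,u)$ is the component of $\sigma$ at an idle node $j$, the corresponding block is

$$\begin{bmatrix}0&(B_ju)^T\\ B_ju&\pi B_j\end{bmatrix}.$$

Some such component is non-zero. Its block is indefinite, because $B_j$ is non-singular and indefinite. Let $P$ project onto the negative spectral subspace of $T_\sigma$ compressed to $\mathcal K$.

For small $\varepsilon$, the first term of Eq. (14) is at least $2c\rho\|P\Delta\|^2$, with $c>0$ independent of $\varepsilon$. The form $T_\sigma$ is non-negative on $\mathcal K\cap\ker P$, and $\nabla^2E(\theta^*)$ is positive definite on $\mathcal K^\perp$. The second term is therefore at least $-O(\rho^2+\varepsilon\rho)\|P^\perp\Delta\|^2$. Hence $\dot Q\ge2c\rho Q$, and a positive $Q$ contradicts $\Delta\to0$.

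Suppose next that $\sigma\notin\mathcal K$, and let $P$ project onto $\mathcal K$. For small $\varepsilon$, Eq. (14) gives $\dot Q\ge-c'\rho Q$ for a constant $c'$. In $\Gamma$ the speed $\|\nabla E\|$ is at least a positive constant times the distance to $\theta^*$. Finite length thus makes $\rho$ integrable in time. A positive $Q$ stays bounded away from zero, again contradicting $\Delta\to0$.

Finitely many sets $\Gamma$ cover all directions at $\theta^*$. Since the direction of approach converges, every non-constant trajectory tending to $\theta^*$ eventually stays in one of them. □

## 4 Examples showing that the hypotheses are needed

### 4.1 The exceptional data

**Example 1** (after [6]): Take inputs $-1,0,1$ and any width. Choose all $v_k=0$, $b_k<0$ and $p_k>0$, and choose the targets so that $r=(1,-2,1)$. Since $\phi$ is convex on the negative axis, $g\ge0$ near every $w_k$. At any nearby point $\tilde\theta$,

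$$E(\tilde\theta)-E(\theta)=\sum_k\tilde p_k\,g(\tilde w_k)+\tfrac12\|\tilde{\mathbf f}-\mathbf f\|^2\ge0.$$

This is a local minimum with $E=3$. So the null set in Theorem 1 cannot be dropped.

### 4.2 Sharpness of the width

**Theorem 3**: *Let $I=1$ and $m\ge2H+3$ in model (1). For a non-empty open set of data, there is a local minimum with $E>0$ and positive definite Hessian.*

Such a minimum attracts an open set of initial weights. For odd $m$, the zero-error conclusions of Theorems 1 and 2 therefore fail at width $\lfloor m/2\rfloor-1$.

**Proof:** Such minima persist under perturbation of the data and under adding data with zero residual. One example with $m=2H+3$ is thus enough.

We construct, by induction on $H$, distinct inputs, weights, and a vector $r$ with the following properties:

- $J^Tr=0$, and $S$ is positive definite on $\ker J$;
- $\operatorname{rank}J=m-1$ if $H\ge1$;
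- at some input $x_*$, the sums $r_-=\sum_{x_d<x_*}r_d$ and $r_+=\sum_{x_d>x_*}r_d$ are unequal and have positive product.

The targets $t=\mathbf f-\varepsilon r$ then give the positive definite Hessian $J^TJ+\varepsilon S$ for small $\varepsilon>0$. For $H=0$, take three inputs and $r=(1,-3,2)$.

*A limiting model.* Replace $x_*$ by three inputs $x_*+\mu a_i$, where $(a_1,a_2,a_3)=(\bar a-\nu,\ \bar a,\ \bar a+2\nu)$. Add the node $p\,\phi(\alpha+\beta(x-x_*)/\mu)$, with $(\alpha,\beta)$ near $(0,1)$. As $\mu\downarrow0$, the outputs converge locally in $C^2$ as functions of the parameters. In the limit, the old nodes see all three inputs at $x_*$. The new hidden output is $\phi(\alpha+\beta a_i)$ on the triple, $0$ to its left, and $1$ to its right. We work in this limit, at $(\alpha,\beta)=(0,1)$.

*Stationarity.* Let $\langle\psi\rangle=\sum_i\lambda_i\psi(a_i)$ denote the second divided difference. Put

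$$M(a)=\frac{\phi(a)}{\phi'(a)}=\int_0^\infty e^{as-s^2/2}ds,\qquad \tilde M(a)=M(-a)=\frac{1-\phi(a)}{\phi'(a)}.$$

Give the triple the residuals $\kappa\lambda_i/\phi'(a_i)$, and keep all other residuals. The new residuals annihilate $\phi'$ and $a\phi'$. The remaining stationarity conditions hold if

$$\kappa\langle M\rangle=-r_+,\qquad\kappa\langle\tilde M\rangle=-r_-, \tag{15}$$

because the new residuals then sum to the old residual at $x_*$.

As $\nu\to0$, the ratio $\langle M\rangle/\langle\tilde M\rangle$ tends to $M''(\bar a)/M''(-\bar a)$. This increases strictly from $0$ to $\infty$ and equals $1$ only at $\bar a=0$. So Eq. (15) is solvable for small $\nu$, with $\bar a$ tending to some $a_*\ne0$ and $\kappa$ tending to a non-zero limit.

*The kernel.* Put $c=r_+/(r_-+r_+)$ and $Y=(c-\phi)/\phi'=c\tilde M-(1-c)M$. By Eq. (15), $\langle Y\rangle=0$, so $Y$ agrees on the triple with an affine function $\ell$.

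The functions $\phi,\phi',a\phi'$ are independent on the triple, since $\langle M\rangle\ne0$. For $p\ne0$, the variations of the new node that are constant there are thus the multiples of $\phi+\ell\phi'$, whose value is $c$. On the old inputs this variation is the vector $\chi$ with entries $0$, $c$, $1$ to the left of, at, and to the right of $x_*$. We have $r^T\chi=0$, and $\chi$ together with the range of the old $J$ spans $r^\perp$, also when $H=0$.

Hence the new Jacobian has rank $m+1$, as required. Its kernel consists of the pairs $(\Delta\theta,\tau)$ with $J\Delta\theta+\tau\chi=0$. On this kernel the new form $S$ equals

$$\Delta\theta^TS\,\Delta\theta-\frac{\kappa\langle a\ell^2\rangle}{p}\,\tau^2. \tag{16}$$

As $\nu\to0$, $\ell$ tends to the tangent of $Y$ at $a_*$, and $Y''(a_*)=0$. From $Y'=aY-1$ we get $Y(a_*)=-a_*Y'(a_*)$. Since $Y'<0$,

$$\langle a\ell^2\rangle\to2Y(a_*)Y'(a_*)+a_*Y'(a_*)^2=-a_*Y'(a_*)^2\ne0.$$

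Fix a small $\nu$. The form (16) is positive definite on the subspace $\tau=0$ by induction. Taking $p$ small and of the appropriate sign makes it positive definite on the whole kernel.

*Closing the induction.* Take the middle point of the triple as the next $x_*$. Since $\lambda_1=1/(3\nu^2)$ and $\lambda_3=1/(6\nu^2)$, the new ratio $r_-/r_+$ is close to $2$.

After scaling $r$ down, the limiting model has a minimum with positive definite Hessian and non-zero residual. This minimum persists for small $\mu>0$. The rank of the Jacobian cannot drop under the perturbation, and cannot become full because $J^Tr=0$. All three properties therefore hold for the true network. □

## 5 Adding a node to a deep network

Mizutani & Dreyfus [1] conjectured that, at a local minimum of a two-hidden-layer MLP with $E>0$ and positive definite Hessian, one more node in the second hidden layer allows $E$ to be reduced. Their sketch adds an idle duplicate. Varying the targets proves this for almost all targets, with no assumption on the Hessian.

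**Theorem 4**: *Consider a fully connected MLP of any depth and widths, with thresholds, one linear output, and a bounded real-analytic node function with $\phi'>0$. Fix distinct inputs. For almost all targets, no local minimum with $E>0$ has an idle node in the last hidden layer. Hence, after an idle node is added to that layer at any point with $E>0$, an arbitrarily small change of the weights reduces $E$.*

**Proof:** Suppose that $\theta$ is such a local minimum. Let $z_d$ be the input vector of the last hidden layer on datum $d$. Small changes of the idle node's incoming weights give further local minima. Stationarity in its terminal weight gives $\sum_dr_d\phi(w^Tz_{d+})=0$ for an open set of $w$, and hence for all $w$.

Letting the node approach step functions shows that $r$ sums to zero on each class of data with equal $z_d$. Thus $\mathbf f=\Pi t$, where $\Pi$ averages over these classes. Since $r\ne0$, some class has at least two members.

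Fix a partition and a closed ball $\mathcal B$ of weights with rational center and radius. Let $\mathcal T$ be the set of targets for which the minimum of $E$ over $\mathcal B$ is attained at an interior point with this partition and with $\mathbf f=\Pi t\neq t$. This set is definable, and there are countably many choices. If the theorem fails, some $\mathcal T$ therefore has an interior point $t$, with a corresponding minimizer $\theta$. On $\mathcal T$, the minimum value is $\frac12\|t-\Pi t\|^2$.

Among the layers below the last hidden layer, take the highest one that maps two different input vectors, belonging to data $d$ and $e$, to the same output. Its outputs already define the given partition. Perturb the weights above it slightly, to $\tilde\theta$, so that the gradient $\gamma$ of the network output with respect to this layer's net inputs is non-zero at datum $d$. This is possible because $\gamma$ is analytic in those weights and is non-zero when they are all positive.

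The new output vector $\tilde{\mathbf f}$ is still constant on the classes. For every $u\in\ker\Pi$ near $t-\Pi t$, the target $\tilde{\mathbf f}+u$ lies in $\mathcal T$, and $\tilde\theta$ attains the minimum value $\frac12\|u\|^2$. So $J(\tilde\theta)^Tu=0$ for these $u$, and by linearity for all $u\in\ker\Pi$.

Rows $d$ and $e$ of $J(\tilde\theta)$ must then agree. But on the weights of the chosen layer, their difference is the outer product of $\gamma$ with the non-zero difference of the two input vectors. This is a contradiction. □

## 6 Summary

For one hidden layer of error-function nodes and almost all data, overlapping active nodes induce negative curvature at every stationary point with positive error. A local minimum with positive error uses up two data per node, so $\lfloor m/2\rfloor$ nodes leave room for none. The only saddles without negative curvature involve idle nodes, and gradient flow almost surely avoids those too.

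The results have three limits. First, they concern finite weights. We do not exclude divergence to infinity, and if the data cannot be fitted exactly at width $H\ge\lfloor m/2\rfloor$, Theorem 1 says that no local minimum exists. Second, sharpness is proved for scalar inputs and for the statement that local minima have zero error. For even $m$ the width $m/2-1$ remains undecided, and fewer nodes may suffice in higher input dimension. Third, only Theorem 4 covers deep networks. Whether the zero-error conclusion of Theorem 1 extends to a deep network with a wide last hidden layer is open.
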